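\documentclass[journal,10pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{definition*}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hj}{\hat{\jmath}}
\newcommand{\hth}{\widehat{\theta}}

\begin{document}

\title{A Frequentist Theory of Strict MML, with Application to the Singularities of Probabilistic PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strict minimum message length (MML) is defined by minimising a codelength averaged over a prior. We show that this average optimality forces guarantees at individual parameter values. For any dominated model and proper prior, the redundancy of a strict MML code at each parameter is at most $D+\log(2+D)+4$, where $D$ is the redundancy of the Bayes mixture at that parameter. For i.i.d.\ data, the estimate is weakly consistent throughout the Kullback--Leibler support of the prior, and it attains the usual posterior rates under prior mass and entropy conditions. The entropy condition cannot be restricted to the support of the prior. Under finite-dimensionality and doubling conditions that allow singular models, the estimate is root-$N$ consistent in Hellinger distance and asymptotically discrete, and its codelength is within $O_p(1)$ of the Bayes codelength. For probabilistic principal component analysis in fixed dimension, this determines the codelength at the boundaries where the Wallace--Freeman approximation fails, and gives consistent selection of the latent dimension.
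\end{abstract}

\section{Introduction}
\label{sec:intro}

Strict minimum message length (strict MML) is the estimator that other MML methods are designed to approximate~\cite{WB75,Wallace05}. Given densities $\{p_\theta:\theta\in\Theta\}$ and a prior $\pi$, one fixes a countable list of parameters $\theta_j$ with probabilities $q_j$. Data $x$ are then sent as an assertion of some $\theta_j$, followed by $x$ encoded under $p_{\theta_j}$, with total length
\begin{equation}
\label{eqn:length}
I(x)=\min_j\{-\log q_j-\log p_{\theta_j}(x)\}.
\end{equation}
Strict MML chooses the list that minimises the mean of $I(x)$ under the marginal density $r=\int p_\theta\,\pi(d\theta)$, and reports the $\theta_j$ that attains \eqref{eqn:length}.

This definition involves only an average. The data that are typical of a given parameter $\theta_0$ have a marginal probability that is usually polynomially or exponentially small, so a code can be nearly optimal on average and still behave badly at $\theta_0$. Nor can the optimal list be inspected, since computing it is NP-hard in general~\cite{FW02}. It is therefore not evident that strict MML is consistent at $\theta_0$, or even that it compresses data drawn from $\theta_0$.

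The analysis of probabilistic principal component analysis (PCA)~\cite{TB99} by Makalic and Schmidt~\cite{MS22} shows why this matters. The observations are
\begin{equation}
\label{eqn:ppca}
{\bf x}_1,\ldots,{\bf x}_N\sim\mathcal N(\bm\mu,\bm\Sigma),
\qquad
\bm\Sigma={\bf A}{\bf A}^\prime+\sigma^2{\bf I}_K,
\qquad
{\bf A}\in\mathbb R^{K\times J},
\end{equation}
and ${\bf A}/\sigma$ has a matrix-variate Cauchy prior. Those authors replace strict MML by the Wallace--Freeman approximation (MML87)~\cite{WF87} and study its sampling properties at fixed parameters. Two kinds of parameter are central to their work, and the prior average sees neither. First, whenever $J$ exceeds the true rank, the truth lies on a singular boundary of prior probability zero, at which the MML87 codelength is unbounded below. Second, when $K$ grows with $N$, bounded signal strengths have exponentially small prior probability. What the exact criterion does at such parameters is left open.

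Earlier work on the sampling behaviour of strict MML is limited. Wallace argued that the estimate resembles a draw from the posterior~\cite{Wallace96,Wallace05}, and an asymptotic theory for regular parametric models is developed in~\cite{MS26}. Brand showed that strict MML can be inconsistent for the Neyman--Scott problem~\cite{Brand}, and Brand and Hendrey showed that it can fail to identify a discrete parameter~\cite{BH19}. The theory of two-part estimators due to Barron and Cover~\cite{BC91} and Zhang~\cite{Zhang06} is very general, but it assumes that the list gives enough weight to parameters near the truth. For strict MML, that assumption is exactly what is unknown. The strong functional representation lemma~\cite{LEG18} implies that two-part codes lose only a logarithmic term against the Bayes mixture, but on average over the prior.

We obtain pointwise results from one property of the optimal list: adding a codeword to it does not help. Our findings are the following.
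\begin{itemize}
\item In any dominated model with a proper prior, a strict MML code has the redundancy of the Bayes mixture, up to a logarithmic term, at \emph{every} parameter (Theorem~\ref{thm:code}). As a by-product, two-part codes attain the minimax redundancy over all codes up to such a term (Corollary~\ref{cor:minimax}).

\item For i.i.d.\ data, Schwartz's weak consistency theorem holds for strict MML (Theorem~\ref{thm:schwartz}). For totally bounded models we give a finite-sample oracle inequality that allows misspecification and model selection (Theorem~\ref{thm:oracle}). Unlike the posterior, near-optimal codes can be misled by parts of the model that have no prior mass (Proposition~\ref{prop:counter}).

\item Under metric conditions that require neither a Fisher information nor identifiability, both parts of the message are determined up to $O_p(1)$. The estimate is root-$N$ consistent and is concentrated on boundedly many values (Theorem~\ref{thm:local}).

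\item For \eqref{eqn:ppca} with $K$ fixed and the prior of~\cite{MS22}, we find the strict MML codelength up to $O_p(1)$ at regular and singular parameters, and prove that it selects the true rank (Theorem~\ref{thm:ppca}). For one component with known mean and noise level and $K/N\rightarrow\gamma\in(0,1]$, we give an explicit signal strength above which the component is retained. At $\gamma=1/2$ and $\gamma=1$, for example, it lies below the MML87 threshold (Proposition~\ref{prop:prop}).
\end{itemize}

Section~\ref{sec:smml} sets up the problem and proves the basic inequality. Section~\ref{sec:code} treats codelength, and Section~\ref{sec:iid} treats consistency and risk. Sections~\ref{sec:fixed} and~\ref{sec:prop} cover fixed and proportional dimension, and Section~\ref{sec:discussion} lists what remains open. Appendix~\ref{app:exist} deals with the existence of codebooks, and Appendix~\ref{app:proofs} contains the longer proofs.

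\section{Strict minimum message length codes}
\label{sec:smml}

\subsection{Codebooks and excess length}

The $p_\theta$ are jointly measurable densities with respect to a $\sigma$-finite measure on a Polish space, and $\pi$ is a probability measure. We write $\Pb_g$ and $\E_g$ for probability and expectation under a density $g$, and abbreviate $\Pb_{p_\theta}$ to $\Pb_\theta$. Logarithms are natural, and $\log_+=\max(\log,0)$.

A \emph{codebook} is a countable family $(\theta_j,q_j)$ with $\theta_j\in\Theta$, $q_j>0$ and $\sum_jq_j=1$. Put
\[
m(x)=\max_jq_jp_{\theta_j}(x)=e^{-I(x)}.
\]
The maximum is attained almost everywhere, because $\sum_jq_jp_{\theta_j}$ is integrable. Let $\hj(x)$ be the first maximising index and let $\hth=\theta_{\hj}$. The \emph{excess length} of the codebook is
\[
\cE=\E_r\log(r/m),
\]
which is nonnegative since $\int m\leq1$. It is the expected message length less that of the Bayes code, and it remains meaningful for continuous data.

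Let $\cE^\ast$ be the infimum of $\cE$ over all codebooks. We assume throughout that $\cE^\ast<\infty$, since otherwise the criterion does not distinguish between codebooks. A \emph{strict MML codebook} is one with $\cE=\cE^\ast$. It need not be unique, and our results hold for every choice.

\subsection{The insertion inequality}

Several of our results need much less than global optimality.

\begin{definition*}
A codebook is \emph{saturated} if $\cE<\infty$ and
\[
\E_r\log_+(tp_\theta/m)\leq2t
\qquad\text{for all }\theta\in\Theta\text{ and }t>0.
\]
\end{definition*}

\begin{lem}
\label{lem:insert}
A strict MML codebook is saturated and has $q_j=\Pb_r(\hj=j)$ for all $j$. Every saturated codebook satisfies
\begin{equation}
\label{eqn:insert}
\Pb_r(p_\theta\geq um)\leq\frac6u
\qquad\text{for all }\theta\in\Theta\text{ and }u>0.
\end{equation}
\end{lem}

\begin{proof}
Append $\theta$ with weight $t$ and divide all weights by $1+t$. Then $m$ becomes $\max(m,tp_\theta)/(1+t)$, so the excess length changes by
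\[
\log(1+t)-\E_r\log_+(tp_\theta/m).
\]
At an optimum this is nonnegative, which gives saturation. Next, replacing each $q_j$ by $a_j=\Pb_r(\hj=j)$ lowers $\cE$ by at least $\sum_ja_j\log(a_j/q_j)$, so $a_j=q_j$ at an optimum. For \eqref{eqn:insert}, take $t=e/u$. Then $\log_+(tp_\theta/m)\geq1$ on the event in question, and $2e<6$.
\end{proof}

The identity for $q_j$ is classical~\cite{Wallace05}. Inequality \eqref{eqn:insert} is a weak-type analogue of the Kuhn--Tucker condition for log-optimal mixtures~\cite{BellCover88}. The idea of extracting pointwise information from an optimal quantiser by inserting one point appears in the micro--macro inequalities of Graf, Luschgy and Pag\`es~\cite{GLP08}. What makes \eqref{eqn:insert} useful here is that it is informative on events of arbitrarily small marginal probability.

An optimal codebook need not exist in an arbitrary model, but saturated ones always do. Write $\mathcal I(\pi)=\int\KL(p_\theta\|r)\,\pi(d\theta)$ for the mutual information between parameter and data.

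\begin{lem}
\label{lem:exist}
For every prior, $\cE^\ast\leq4\mathcal I(\pi)+6\log2$. If $\cE^\ast<\infty$, then for every $\eta>0$ there is a saturated codebook with $\cE\leq\cE^\ast+\eta$.
\end{lem}

The proof is in Appendix~\ref{app:exist}.

\section{Codelength at a fixed parameter}
\label{sec:code}

The first theorem needs no regularity, independence or asymptotics.

\begin{theorem}
\label{thm:code}
The following hold for every saturated codebook, and hence for every strict MML codebook.
\begin{enumerate}
\item[(i)] For every density $g$, with $D=\KL(g\|r)$,
\begin{equation}
\label{eqn:redundancy}
\E_g\log\frac gm\leq D+\log(2+D)+4+\inf_{\theta\in\Theta}\KL(g\|p_\theta).
\end{equation}
The last term vanishes when $g$ belongs to the model.
\item[(ii)] For every $\theta\in\Theta$, every interval $U$ of length $\ell$ and every real $t$,
\begin{equation}
\label{eqn:regret}
\Pb_\theta(r>e^tm)\leq\Pb_\theta\{\log(p_\theta/r)\notin U\}+17(\ell+1)e^{-t}.
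\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We may assume that $D$ and $\KL(g\|p_\theta)$ are finite. Put $Y=\max\{1,p_\theta/(6m)\}$. By \eqref{eqn:insert}, $\Pb_r(Y>u)\leq1/u$ for $u\geq1$, so $\E_rY^s\leq1/(1-s)$ for $0<s<1$. The Donsker--Varadhan inequality gives
\[
s\,\E_g\log Y\leq D-\log(1-s).
\]
With $s=(1+D)/(2+D)$,
\[
\E_g\log Y\leq\Bigl(1+\frac1{1+D}\Bigr)\{D+\log(2+D)\}\leq D+\log(2+D)+2.
\]
Now use $\log(g/m)\leq\log(g/p_\theta)+\log Y+\log6$.

(ii) Cover $U$ by at most $\ell+1$ intervals $[b,b+1)$. If $\log(p_\theta/r)\in[b,b+1)$ and $r>e^tm$, then $p_\theta\leq e^{b+1}r$ and $p_\theta\geq e^{b+t}m$. The $\Pb_\theta$-probability of this event is therefore at most $e^{b+1}\cdot6e^{-b-t}<17e^{-t}$.
\end{proof}

If $\log(p_\theta/r)$ has finite variance $V_\theta$ under $\Pb_\theta$, then \eqref{eqn:regret} and Chebyshev's inequality show that the strict MML message exceeds the Bayes message by at most $\frac12\log(1+V_\theta)+O_p(1)$. In a regular model with $P$ parameters, $\log(p_\theta/r)$ fluctuates on the scale $\sqrt P$. The bound thus has the leading term $\frac12\log P$ that the Wallace--Freeman calculation predicts for the prior average~\cite{Wallace05}.

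Theorem~\ref{thm:code} also bounds the cost of insisting on a two-part code in universal coding. Let $C^\ast=\inf_g\sup_\theta\KL(p_\theta\|g)$ be the minimax redundancy over all codes.

\begin{corollary}
\label{cor:minimax}
If $C^\ast<\infty$, then
\[
C^\ast\leq\inf_{\text{codebooks}}\ \sup_{\theta\in\Theta}\E_\theta\log\frac{p_\theta}m\leq C^\ast+\log(2+C^\ast)+4.
\]
\end{corollary}

\begin{proof}[Proof (sketch)]
Apply \eqref{eqn:redundancy} to a saturated codebook for a prior whose mixture is nearly minimax. Appendix~\ref{app:proofs} constructs such a prior.
\end{proof}

\section{Independent observations: consistency and risk}
\label{sec:iid}

From now on $x=(x_1,\ldots,x_N)$ and $p_\theta=f_\theta^{\otimes N}$. The codebook depends on $N$, and codebooks for different $N$ need not be related. Let $h^2(f,g)=1-\int\sqrt{fg}$ be the squared Hellinger distance, and write $h(\theta,\theta')=h(f_\theta,f_{\theta'})$. All balls are closed Hellinger balls.

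We use two standard facts. First, let $\bar p$ be a mixture of densities $f^{\otimes N}$ with $h(f,g)\leq\delta$. Its total variation distance from $g^{\otimes N}$ is at most $\sqrt{2N}\delta$, and hence
\begin{equation}
\label{eqn:near}
\Pb_{g^{\otimes N}}(\bar p<g^{\otimes N}/2)\leq3\sqrt N\delta.
\end{equation}
Second, let $\bar p$ be a mixture of densities $f^{\otimes N}$, with $f$ in a ball whose distance from $g$ is at least $\Delta$. Then
\begin{equation}
\label{eqn:far}
\int(\bar p\,g^{\otimes N})^{1/2}\leq e^{-N\Delta^2}.
\end{equation}
This is due to Le Cam and Birg\'e; see~\cite{GV17}. Each predictive density of $\bar p$ lies in the ball, by convexity of $h^2$, so \eqref{eqn:far} follows on integrating out $x_N,\ldots,x_1$ in turn.

\begin{theorem}
\label{thm:schwartz}
Fix the model and the prior. Let $\theta_0\in\Theta$ satisfy $\pi\{\theta:\KL(f_{\theta_0}\|f_\theta)<\epsilon\}>0$ for all $\epsilon>0$. For every sequence of saturated codebooks and every bounded measurable $\psi$,
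\[
\int\psi f_{\hth}\longrightarrow\int\psi f_{\theta_0}
\qquad\text{almost surely under }\theta_0.
\]
In particular, the fitted distribution almost surely converges weakly to the true one.
\end{theorem}

\begin{proof}
Take $0\leq\psi\leq1$ and $\delta>0$. Under the stated condition, Schwartz's lemma~\cite{Schwartz65,GV17} says that almost surely $r\geq e^{-N\delta^2/2}p_{\theta_0}$ for all large $N$. By \eqref{eqn:insert},
\[
\Pb_{\theta_0}\bigl(r\geq e^{-N\delta^2/2}p_{\theta_0},\ m<e^{-N\delta^2}p_{\theta_0}\bigr)
\leq e^{N\delta^2/2}\cdot6e^{-N\delta^2}.
\]
The bound is summable, so almost surely $m\geq e^{-N\delta^2}p_{\theta_0}$ for all large $N$.

Let $T_N$ be the event that the sample mean of $\psi$ is within $\delta$ of $\int\psi f_{\theta_0}$. It too holds for all large $N$, almost surely. Call $j$ bad if $|\int\psi f_{\theta_j}-\int\psi f_{\theta_0}|>2\delta$. Hoeffding's inequality gives $\Pb_{\theta_j}(T_N)\leq e^{-2N\delta^2}$ for bad $j$. Hence
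\[
\Pb_{\theta_0}\bigl(T_N,\ \hj\text{ bad},\ m\geq e^{-N\delta^2}p_{\theta_0}\bigr)
\leq e^{N\delta^2}\sum_{j\text{ bad}}q_j\Pb_{\theta_j}(T_N)\leq e^{-N\delta^2}.
\]
The Borel--Cantelli lemma gives the first claim. The second follows because countably many functions $\psi$ determine weak convergence.
\end{proof}

For rates we allow several candidate models. As in~\cite{MS22}, each receives its own codelength, and the shortest message is selected. Model $\Theta_k$ has prior $\pi_k$, marginal $r_k$, a saturated codebook $m_k$ and a weight $w_k>0$, where $\sum_kw_k\leq1$. The estimate $\hth$ is taken from the model that maximises $w_km_k(x)$.

\begin{theorem}
\label{thm:oracle}
Suppose that each $\Theta_k$ is covered by $M_k$ balls of radius $\epsilon_k$. Let the observations be i.i.d.\ from an arbitrary density $g$, and put $D_k=\KL(g^{\otimes N}\|r_k)$. Then
\begin{align}
N\,\E h^2(g,f_{\hth})\leq{}&
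\inf_k\Bigl\{\log\frac1{w_k}+D_k+\log(2+D_k)+4+N\inf_{\theta\in\Theta_k}\KL(g\|f_\theta)\Bigr\}\nonumber\\
&+2\log\sum_k(w_kM_k)^{1/2}e^{4N\epsilon_k^2}.
\label{eqn:oracle}
\end{align}
In particular, let there be a single model, covered by $e^{N\epsilon^2}$ balls of radius $\epsilon\geq N^{-1/2}$. Then $\E_{\theta_0}h^2(\theta_0,\hth)\leq17\epsilon^2$ for every $\theta_0\in\Theta$ such that $\pi\{\theta:\KL(f_{\theta_0}\|f_\theta)\leq\epsilon^2\}\geq e^{-N\epsilon^2}$.
\end{theorem}

\begin{proof}
We pass from redundancy to risk by the method of~\cite{BC91,Zhang06}. Split the codewords of model $k$ into at most $M_k$ groups $c$, each within one ball. Let $Q_c$ be the weight of a group, $\bar p_c$ its normalised mixture, and $\Delta_c$ the distance from $g$ to its ball. Define
\[
Z=\sum_k\sum_c\bigl(w_kQ_c\bar p_c/g^{\otimes N}\bigr)^{1/2}\exp(N\Delta_c^2+4N\epsilon_k^2).
\]
By \eqref{eqn:far} and the Cauchy--Schwarz inequality, $\E Z\leq\sum_k(w_kM_k)^{1/2}e^{4N\epsilon_k^2}$. If $\hth$ comes from group $c$ of model $k$, then $h^2(g,f_{\hth})\leq2\Delta_c^2+8\epsilon_k^2$ and $Q_c\bar p_c\geq m_k$. Keeping only this term of $Z$ gives
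\[
Nh^2(g,f_{\hth})\leq2\log Z+\min_k\log\{g^{\otimes N}/(w_km_k)\}.
\]
Take expectations, and apply Jensen's inequality and \eqref{eqn:redundancy}.

For the last claim, restricting the prior to the stated set gives $D\leq2N\epsilon^2$ by convexity. The right-hand side of \eqref{eqn:oracle} is then at most $(2+2+4+9)N\epsilon^2$.
\end{proof}

The two conditions in the single-model case are the prior mass and entropy conditions that govern posterior contraction~\cite{GGV00}. Consider, for example, a class of densities on $[0,1]$ that are uniformly bounded away from zero and infinity, with metric entropy of order $\epsilon^{-1/\beta}$. Any prior that meets the mass condition gives the minimax rate $N^{-2\beta/(2\beta+1)}$~\cite{YB99}. With models $k=1,2,\ldots$, the weights $w_k=M_k^{-1}\exp(-8N\epsilon_k^2-2k)$ make the last term of \eqref{eqn:oracle} negative, so the risk is governed by the best candidate.

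There is one difference from the Bayesian theory. For the posterior, entropy need only be controlled on a set of high prior probability~\cite{BSW99,GGV00}. Here that is not enough, because codewords may be placed where the prior has no mass.

\begin{proposition}
\label{prop:counter}
There are an i.i.d.\ model and a prior concentrated on a Hellinger-compact subset $\Theta_0$ with the following properties. The posterior is Hellinger consistent at every point of $\Theta_0$. Yet every sequence of codebooks with $\cE-\cE^\ast\rightarrow0$, saturated or not, satisfies
\[
\limsup_{N\rightarrow\infty}\int\Pb_\theta\{h(\theta,\hth)>1/2\}\,\pi(d\theta)=1.
\]
\end{proposition}

\begin{proof}[Proof (sketch)]
Along a subsequence, $r$ is almost perfectly encoded by certain averages of the densities in $\Theta_0$. The model omits these averages but contains very rough versions of them, which polynomial interpolation makes equally efficient. Codewords in $\Theta_0$ cannot compete. See Appendix~\ref{app:proofs} for the construction.
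\end{proof}

\section{Fixed dimension: regular and singular parameters}
\label{sec:fixed}

In finite-dimensional models, Theorem~\ref{thm:oracle} loses a factor $\log N$, and Theorem~\ref{thm:code} bounds the codelength from one side only. We now remove both defects.

\subsection{General models}

Fix the model, the prior and $\theta_0\in\Theta$. Write
\[
B(t)=\{\theta\in\Theta:h(\theta,\theta_0)\leq t\},\qquad v(t)=\pi\{B(t)\},\qquad v_N=v(N^{-1/2}).
\]
We assume that the following hold for some constants $C,d\geq1$ and $t_0\in(0,1]$, with covering balls centred in $\Theta$.
\begin{enumerate}
\item[(A1)] For $0<\delta\leq t\leq t_0$, the set $B(t)$ is covered by $C(t/\delta)^d$ balls of radius $\delta$.
\item[(A2)] For $0<\delta\leq t$, we have $v(t)\leq C(t/\delta)^dv(\delta)$.
\item[(A3)] For $0<\delta<1$, some $C\delta^{-d}$ balls of radius $\delta$ cover a set of prior probability at least $1-\delta$. There are events $T_N$ with $\Pb_{\theta_0}(T_N)\rightarrow1$ and $\Pb_\theta(T_N)\leq Ce^{-N/C}$ for all $\theta\notin B(t_0)$.
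\end{enumerate}
Condition (A1) says that the model is finite-dimensional near $\theta_0$, and (A2) says that the prior is doubling at that one point. Condition (A3) controls the remote part of the model, and is automatic when $t_0=1$.

\begin{theorem}
\label{thm:local}
Assume (A1)--(A3), and suppose that a strict MML codebook is used for each $N$. Under $\Pb_{\theta_0}$, the following hold as $N\rightarrow\infty$.
\begin{enumerate}
\item[(i)] $h(\hth,\theta_0)=O_p(N^{-1/2})$.
\item[(ii)] The two parts of the message and their sum satisfy
\begin{align*}
-\log q_{\hj}&=-\log v_N+O_p(1),\\
-\log p_{\hth}(x)&=-\log p_{\theta_0}(x)+O_p(1),\\
I(x)&=-\log r(x)+O_p(1).
\end{align*}
\item[(iii)] For every $\eta>0$ there is an integer $k$ such that, for all large $N$, some $k$ codewords contain $\hth$ with probability at least $1-\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof (sketch)]
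Inequality \eqref{eqn:insert} at $\theta_0$ bounds $m/(v_Np_{\theta_0})$ from below. The main step is to show that the total weight $Q$ of the codewords in $B(t)$ is $O\{v(t)\}$. By Lemma~\ref{lem:insert}, $Q$ is the marginal probability that one of them is used. Applying \eqref{eqn:insert} on a net of distant parameters shows that these contribute at most $Q/2+O\{v(t)\}$ to that probability, and the bound follows. The codebook can then be analysed as if it were a doubling prior. Appendix~\ref{app:proofs} gives the details.
\end{proof}

In a regular $P$-parameter model with a positive continuous prior density, $-\log v_N=(P/2)\log N+O(1)$. Part (ii) then confirms the Wallace--Freeman assertion length up to $O_p(1)$ at each interior parameter, with no assumption on the cells of the optimal code. At a singular parameter the same formula holds, and the volume exponent of $v$ gives the learning coefficient of Watanabe~\cite{Watanabe09} in place of $P/2$.

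\subsection{Probabilistic PCA}

Consider \eqref{eqn:ppca} with the prior of~\cite{MS22}. The mean is uniform on a compact set, $\sigma$ has density proportional to $1/\sigma$ on a compact interval in $(0,\infty)$, and ${\bf B}={\bf A}/\sigma$ has density proportional to $|{\bf I}_J+{\bf B}^\prime{\bf B}|^{-(K+J)/2}$. Codewords range over these supports for $\bm\mu$ and $\sigma$, and over all ${\bf A}\in\mathbb R^{K\times J}$. Let $I_J(x)$ be the strict MML codelength for rank $J$, and let
\[
P_J=K(J+1)-\frac{J(J-1)}2+1.
\]

\begin{theorem}
\label{thm:ppca}
Fix $K$ and $J_{\max}<K$. Let the true mean and noise level be interior to their supports, and let the true loading matrix have rank $J_0\leq J_{\max}$. Its singular values need not be distinct. Strict MML codebooks exist for all $N$ and all $J\leq J_{\max}$, and the following hold for every choice of them.
\begin{enumerate}
\item[(i)] For $J_0\leq J\leq J_{\max}$, the sequence $\sqrt N(\widehat{\bm\mu}-\bm\mu_0,\widehat{\bm\Sigma}-\bm\Sigma_0)$ is tight, all of its limit laws are purely atomic, and
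\begin{equation}
\label{eqn:ppca:length}
I_J(x)=-\log p_{\theta_0}(x)+\Bigl\{\frac{P_{J_0}}2+\frac{(K-J_0)(J-J_0)}4\Bigr\}\log N+O_p(1).
\end{equation}
\item[(ii)] The minimiser of $I_J(x)$ over $0\leq J\leq J_{\max}$ equals $J_0$ with probability tending to one.
\item[(iii)] A strict MML codebook also exists for the uniform mixture of the priors for ranks $0,\ldots,J_{\max}$. It satisfies (i) with coefficient $P_{J_0}/2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof (sketch)]
Superfluous loadings enter the covariance quadratically. Within $B(t)$ they therefore range over a ball of radius of order $\sqrt t$ in dimension $(K-J_0)(J-J_0)$. This determines $v(t)$, and Theorem~\ref{thm:local} applies. The conditions are checked in Appendix~\ref{app:proofs}.
\end{proof}

The coefficient in \eqref{eqn:ppca:length} is the learning coefficient of the Bayesian evidence, which Drton, McCormack and Windisch have studied for this model~\cite{DMW26}. The new point is that strict MML attains it, although it is optimised under a prior that gives the singular set no mass. Part (i) also separates strict MML from its approximation. The MML87 estimate of $\sigma^2$ is asymptotically normal at regular parameters~\cite{MS22}, whereas the strict MML estimate has no nondegenerate normal limit at the root-$N$ scale.

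\section{Proportional regime: retention of a component}
\label{sec:prop}

Theorem~\ref{thm:code} remains informative when the true parameter lies far in the tail of the prior. To illustrate this, let $K/N\rightarrow\gamma\in(0,1]$, take $\bm\mu={\bf 0}$ and $\sigma=1$ as known, and let $\bm\Sigma={\bf I}_K+{\bf a}{\bf a}^\prime$ with the Cauchy prior on ${\bf a}$. The component is retained when the strict MML code for this model is shorter than the code given by the pure-noise density $p_\circ$, that is, when $m>p_\circ$. Define
\[
\Psi_\gamma(\rho)=\rho-\log(1+\rho)-\gamma\log(1+\rho/\gamma).
\]
We have $\Psi_\gamma(0)=0$ and $\Psi_\gamma^\prime(\rho)=(\rho^2-\gamma)/\{(1+\rho)(\gamma+\rho)\}$. Hence $\Psi_\gamma$ has a unique positive zero $\rho_1(\gamma)$, which exceeds $\sqrt\gamma$.

\begin{proposition}
\label{prop:prop}
In this setting, let $\|{\bf a}\|^2=\rho$ be fixed, with an arbitrary direction for each $N$. The probability that the component is retained tends to one if $\rho>\rho_1(\gamma)$, and to zero if $\rho=0$.
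\end{proposition}

\begin{proof}[Proof (sketch)]
A Laplace calculation gives $\log(r/p_\circ)\geq N\Psi_\gamma(\rho)/2-o_p(N)$, and \eqref{eqn:regret} transfers this bound to $m$. For pure noise, we show that the codewords with bounded signal strength have vanishing total weight. The calculation is in Appendix~\ref{app:proofs}.
\end{proof}

For $\gamma=1/2$ and $\gamma=1$, $\rho_1(\gamma)$ is about $1.78$ and $2.51$. The existence thresholds found for MML87 in~\cite{MS22}, where the mean and noise level are estimated, are $1.98$ and $3.55$. We do not claim that $\rho_1(\gamma)$ is the exact threshold for strict MML.

\section{Discussion}
\label{sec:discussion}

Strict MML is defined by a prior average, but its optimality constrains it at every parameter. If data from some $\theta$ were poorly served, then adding $\theta$ with a suitably small weight would shorten the average message. This observation gives the Bayesian redundancy up to a logarithm, consistency under Schwartz's condition, and posterior rates in totally bounded models. Together with the identity $q_j=\Pb_r(\hj=j)$, it also gives the codelength at singular parameters. For probabilistic PCA, the divergence of MML87 at a vanishing loading is thus a defect of the approximation alone.

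The results have limits. They concern proper priors, and they do not make the optimal codebook easier to compute. They do not conflict with the Neyman--Scott example of~\cite{Brand}, in which the number of parameters grows linearly with the sample size. Adaptation in Theorem~\ref{thm:oracle} uses a separate codebook for each model. By Proposition~\ref{prop:counter}, a single codebook for a very large union of models needs further conditions, and it would be useful to know which. Two other open problems are to identify the atomic limit laws in Theorem~\ref{thm:ppca}, and to determine the exact retention threshold under the Cauchy prior.

\appendices

\section{Existence of codebooks}
\label{app:exist}

\subsection{Proof of Lemma~\ref{lem:exist}}

Draw $\theta_1,\theta_2,\ldots$ independently from $\pi$, and put $q_j=1/\{j(j+1)\}$. Fix $x$ with $0<r(x)<\infty$. Let $A=\{\theta:p_\theta(x)\geq r(x)/2\}$, and let $\mathcal I_x$ be the Kullback--Leibler divergence of the posterior from the prior. The posterior probability of $A$ is at least $1/2$, so data processing gives
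\[
\mathcal I_x\geq-\tfrac12\log\pi(A)-\log2.
\]
The first $j$ with $\theta_j\in A$ has mean $1/\pi(A)$, and $r(x)/m(x)\leq4j^2$. By Jensen's inequality, the mean of $\log\{r(x)/m(x)\}$ over codebooks is at most $4\mathcal I_x+6\log2$. Averaging over $x$ proves the first claim.

For the second, we may take $\eta\leq1-\log2$. Allow weights with any finite total $Q$, and set
\[
F=\E_r\log(r/m)+Q-1=\widetilde{\cE}+Q-1-\log Q,
\]
where $\widetilde{\cE}$ is the excess length after normalisation. If $F\leq\cE^\ast+\eta$, then $\widetilde{\cE}\leq\cE^\ast+\eta$ and $Q\leq2$.

Start from a codebook with $\cE\leq\cE^\ast+\eta$. Whenever some pair $(\theta,t)$ has $\E_r\log_+(tp_\theta/m)>t$, append it without renormalising. This strictly lowers $F$. At a countable limit ordinal take the union of the earlier families. Its value of $F$ is the limit of the earlier values, by monotone convergence. A strictly decreasing well-ordered family of real numbers is countable, so the process stops at a countable stage.

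The final family satisfies $\E_r\log_+(tp_\theta/m)\leq t$ for all $\theta$ and $t$. After normalisation the right-hand side becomes $Qt\leq2t$. \qed

\subsection{Existence of an optimum for probabilistic PCA}
\label{app:exist:ppca}

The following argument covers all priors in Sections~\ref{sec:fixed} and~\ref{sec:prop} that concern \eqref{eqn:ppca}. For the mixture over ranks, pad ${\bf A}$ with zero columns.

Since $\sigma$ is bounded below, $p_\theta\leq p_{\max}$ for a finite constant $p_{\max}$. Each entry of a matrix-variate Cauchy variable is standard Cauchy~\cite{GN00}, so the data have finite logarithmic moments under $r$. Let $g$ be the product of $NK$ standard Cauchy densities. Then $\E_r\log(1/r)\leq\E_r\log(1/g)<\infty$, and
\begin{equation}
\label{eqn:mi}
\mathcal I(\pi)\leq\int\KL(p_\theta\|g)\,\pi(d\theta)\leq\log p_{\max}+\E_r\log(1/g)<\infty.
\end{equation}
Thus $\cE^\ast<\infty$, and minimising $\cE$ is equivalent to minimising $\E_r\log(p_{\max}/m)$, which has a nonnegative integrand.

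Take a minimising sequence and order the weights in each codebook, so that $q_j\leq1/j$. Finite codebooks are padded with zero weights. Along a subsequence, every $q_j$ converges, and every $\theta_j$ either converges or has $\|{\bf A}\|\rightarrow\infty$. In the latter case $p_{\theta_j}\rightarrow0$ uniformly. The indices $j>k$ contribute at most $p_{\max}/k$ to $m$. Hence $m$ converges pointwise to the function defined by the limiting codewords that remain finite. By Fatou's lemma, the limiting family has excess length at most $\cE^\ast$. Its total weight is therefore in $(0,1]$, and normalising it cannot increase its excess length. \qed

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Corollary~\ref{cor:minimax}}

The lower bound holds because $\int m\leq1$. For the upper bound we use the redundancy--capacity theorem~\cite{Haussler97}. It states that $C^\ast=\sup_\pi\mathcal I(\pi)$ and that, when this is finite, some distribution $r^\ast$ has $\sup_\theta\KL(p_\theta\|r^\ast)=C^\ast$. Any prior, with marginal $r$, satisfies $\mathcal I(\pi)+\KL(r\|r^\ast)\leq C^\ast$. Hence $r^\ast$ is a total variation limit of marginals.

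Fix $\eta\in(0,1/2)$. By data processing, every event $A$ satisfies
\[
\Pb_\theta(A)\log\{1/\Pb_{r^\ast}(A)\}\leq C^\ast+\log2.
\]
We can therefore choose marginals $r_k$ such that $A_k=\{r_k<(1-\eta)r^\ast\}$ has $\Pb_\theta(A_k)\leq\eta4^{-k}$ for all $\theta$. Mix their priors with weights $w_1=1-\eta$ and $w_k=\eta2^{1-k}$ for $k\geq2$, and let $r$ be the resulting marginal. If $k$ is the first index with $x\notin A_k$, then $r(x)\geq(1-\eta)w_kr^\ast(x)$. Consequently,
\[
\sup_\theta\KL(p_\theta\|r)\leq C^\ast-2\log(1-\eta)+\sum_{k\geq2}\eta4^{1-k}\log(2^{k-1}/\eta).
\]
The right-hand side tends to $C^\ast$ as $\eta\rightarrow0$. Lemma~\ref{lem:exist} provides a saturated codebook for this prior, and \eqref{eqn:redundancy} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

\emph{The prior.}
An observation consists of $u\in[0,1]$ and a pair $(i_l,b_l)\in\{1,\ldots,M_l\}\times\{-1,1\}$ for each level $l\geq1$. Under the reference measure, all coordinates are independent and uniform. For an array of signs $\theta=(\theta_{l,i})$, let
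\[
f_\theta=\prod_{l\geq1}(1+2^{-l}\theta_{l,i_l}b_l)\in[1/4,3].
\]
These densities form $\Theta_0$, and the prior makes the signs independent and uniform. The set $\Theta_0$ is compact in the supremum norm, and every neighbourhood in it has positive prior mass. Schwartz's theorem~\cite{Schwartz65} therefore gives posterior consistency at each of its points.

At stage $l\geq2$, let $a$ denote the finitely many signs at levels below $l$, and let $g_a$ be the product of the corresponding factors. Put $M_1=1$, and choose an increasing sequence $N_l$ and the numbers $M_l$ recursively. Take $N_l\geq8^l$ so large that the conditional entropy of $a$, given the levels below $l$ of $N_l$ observations, is at most $1/l$. Then put $M_l=2^lN_l^3$.

Let $N=N_l$, and let $G$ be the event that no two observations share an index $i_{l'}$ at any level $l'\geq l$. Then $\Pb_r(G^c)\leq2^{1-l}/N$. On $G$, the marginal $r$ equals $\widetilde r=\sum_a\pi(a)g_a^{\otimes N}$, and everywhere $r\leq12^N\widetilde r$. Hence $m^\circ=\max_a\pi(a)g_a^{\otimes N}$ satisfies
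\begin{equation}
\label{eqn:ideal}
\E_r\log(r/m^\circ)\leq2^{1-l}\log12+1/l.
\end{equation}

\emph{The rest of the model.}
For a prime $n$, divide $[0,1]$ into $n^2$ equal intervals, and label them by the pairs $(s,t)\in\mathbb F_n^2$. For each polynomial $\phi$ over $\mathbb F_n$, and each $a$ at each stage, add to the model the density
\[
g_a\cdot n\,{\bf 1}\{t(u)=\phi(s(u))\}.
\]
There are countably many of these rough densities. Each confines $u$ to a set of measure $1/n$, so its squared Hellinger distance from every point of $\Theta_0$ is at least $1-2^{-1/2}>1/4$.

For $N=N_l$ and a given $n$, assign weight $(1-1/l)\pi(a)n^{-N}$ to each pair $(a,\phi)$ with $\deg\phi<N$. Assign the remaining weight $1/l$ to one point of $\Theta_0$. If the $N$ observed labels $s$ are distinct, exactly one $\phi$ interpolates the data, and $m\geq(1-1/l)m^\circ$. In all cases $m\geq m^\circ/(12^Nl)$. Letting $n\rightarrow\infty$ and using \eqref{eqn:ideal} shows that $\cE^\ast\rightarrow0$ along the sequence $N_l$.

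\emph{Near-optimal codes.}
Suppose that $\cE\rightarrow0$ along $N_l$. Since $\E_r\{m/r-1-\log(m/r)\}\leq\cE$, we have $\log(m/r)\rightarrow0$ in $\Pb_r$-probability. For a codeword $\theta_j\in\Theta_0$,
\[
\Pb_r\bigl(\hj=j,\ G,\ |\log(m/r)|\leq1\bigr)
\leq e\,q_j\,\Pb_{\theta_j}\bigl(|\log(q_jp_{\theta_j}/\widetilde r)|\leq1\bigr).
\]
Under $\Pb_{\theta_j}$, condition on all coordinates except the bits $b_l$ at level $l$. The density $\widetilde r$ does not depend on these bits. The logarithm on the right is thus a constant plus $\kappa$ times a binomial variable with $N$ trials and success probability $(1+2^{-l})/2$, where $\kappa\geq2^{1-l}$. The probability on the right is therefore $O(2^lN_l^{-1/2})=o(1)$, uniformly in $j$. Summing over $j$ gives $\Pb_r(\hth\in\Theta_0)\rightarrow0$ along $N_l$, which proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

Write $\epsilon=N^{-1/2}$, $p_0=p_{\theta_0}$ and $\Pb_0=\Pb_{\theta_0}$. Regard the codebook as the probability measure $q=\sum_jq_j\delta_{\theta_j}$. Constants $C_1,C_2,\ldots$ depend only on those in (A1)--(A3). Since $v(1)=1$, (A2) gives $v_N\geq N^{-d/2}/C$.

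\emph{Step 1: lower bounds on $r$ and $m$.}
For $0<b<1$, let $\bar p$ be the mixture under the prior conditioned on $B(b\epsilon)$. By (A2), $r\geq C^{-1}b^dv_N\bar p$. By \eqref{eqn:near}, $\Pb_0(\bar p<p_0/2)\leq3b$. Hence $v_Np_0/r=O_p(1)$. For $c,c'>0$, \eqref{eqn:insert} gives
\[
\Pb_0(r\geq cv_Np_0,\ m<c'v_Np_0)\leq\frac{6c'v_N}{cv_N}=\frac{6c'}c.
\]
Therefore
\begin{equation}
\label{eqn:lower}
v_Np_0/r=O_p(1),\qquad v_Np_0/m=O_p(1).
\end{equation}

\emph{Step 2: the weight of the codebook near $\theta_0$.}
We show that, for all large $N$,
\begin{equation}
\label{eqn:mass}
q\{B(t)\}\leq C_1v(t)\qquad\text{for all }t\geq\epsilon.
\end{equation}
For $t>t_0/2$ this holds because $v(t_0/2)>0$. Let $\epsilon\leq t\leq t_0/2$, and suppose that $Q=q\{B(t)\}>0$. Let $\bar p$ be the normalised mixture of the codewords in $B(t)$, and let $E=\{\hth\in B(t)\}$. On $E$ we have $m\leq Q\bar p$. By Lemma~\ref{lem:insert},
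\begin{equation}
\label{eqn:self}
Q=\int\Pb_\theta(E)\,\pi(d\theta).
\end{equation}

Let $s\geq2t$, and let $S\subset\Theta\setminus B(s)$ be covered by $M$ balls of radius $\delta$. Take $\theta\in S$, and let $\theta'$ be the centre of the first ball that contains it. The ball of radius $t$ about $f_{\theta_0}$ is at distance at least $s/2$ from $f_\theta$. Markov's inequality with \eqref{eqn:far}, and \eqref{eqn:near}, give
\[
\Pb_\theta(\bar p>e^{-Ns^2/4}p_\theta)\leq e^{-Ns^2/8},
\qquad
\Pb_\theta(p_{\theta'}<p_\theta/2)\leq3\sqrt N\delta.
\]
Outside these two events, $E$ implies $m\leq2Qe^{-Ns^2/4}p_{\theta'}$. This last event depends on $\theta$ only through $\theta'$. The integral of its $\Pb_\theta$-probability over any set of parameters is at most its $\Pb_r$-probability, which \eqref{eqn:insert} bounds by $12Qe^{-Ns^2/4}$. Summing over the centres,
\begin{equation}
\label{eqn:shell}
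\int_S\Pb_\theta(E)\,\pi(d\theta)\leq\pi(S)\bigl(e^{-Ns^2/8}+3\sqrt N\delta\bigr)+12MQe^{-Ns^2/4}.
\end{equation}

Put $y=t/\epsilon\geq1$. For $i\geq i_0\geq1$, apply \eqref{eqn:shell} with
\[
s=2^it,\qquad S=\{B(2s)\cap B(t_0)\}\setminus B(s),\qquad\delta=2^{-(d+1)i}\epsilon.
\]
By (A2) and (A1), the two terms on the right are at most
\[
C2^{d(i+1)}\bigl(e^{-4^i/8}+3\cdot2^{-(d+1)i}\bigr)v(t)
\qquad\text{and}\qquad
12C\bigl(2^{(d+2)i+1}y\bigr)^de^{-4^iy^2/4}\,Q.
\]
The first terms sum to at most $C_2v(t)$. Fix $i_0$ so large that the second terms sum to at most $Q/4$ for every $y\geq1$.

For the parameters outside $B(t_0)$, use the cover in (A3) with $\delta=N^{-(d+1)/2}$, and apply \eqref{eqn:shell} with $s=t_0$. Including the uncovered set, their contribution to \eqref{eqn:self} is at most
\[
\delta+e^{-Nt_0^2/8}+3N^{-d/2}+12C\delta^{-d}e^{-Nt_0^2/4}Q\leq C_3v_N+Q/4
\]
for large $N$. The remaining parameters lie in $B(2^{i_0}t)$ and contribute at most $C2^{di_0}v(t)$. Thus $Q\leq C_4v(t)+Q/2$, which proves \eqref{eqn:mass}.

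\emph{Step 3: localisation and upper bounds.}
Let $\lambda$ be either $\pi$ or $q$. In both cases $\lambda\{B(a\epsilon)\}\leq C_5a^dv_N$ for $a\geq1$. For $S\subset\Theta$, define
\[
Y(S)=\frac1{v_Np_0}\int_Sp_\theta\,\lambda(d\theta).
\]
Then $\E_0Y\{B(a\epsilon)\}\leq C_5a^d$. By (A3),
\[
\E_0\bigl[Y\{\Theta\setminus B(t_0)\}{\bf 1}_{T_N}\bigr]\leq Ce^{-N/C}/v_N\longrightarrow0.
\]
For $s=2^i\epsilon<t_0$, cover the shell $S_i=\{B(2s)\cap B(t_0)\}\setminus B(s)$ by at most $C8^d$ balls of radius $s/4$ that meet it. Each is at distance at least $s/2$ from $f_{\theta_0}$. Subadditivity of the square root and \eqref{eqn:far} give
\[
\E_0Y(S_i)^{1/2}\leq C_62^{di/2}e^{-4^i/4},
\]
which is summable in $i$. It follows that $Y(\Theta)=O_p(1)$ and that, for every $c>0$,
\[
\lim_{a\rightarrow\infty}\limsup_{N\rightarrow\infty}\Pb_0\bigl[Y\{\Theta\setminus B(a\epsilon)\}>c\bigr]=0.
\]
Take $\lambda=q$. If $\hth\notin B(a\epsilon)$, then $m/(v_Np_0)\leq Y\{\Theta\setminus B(a\epsilon)\}$. With \eqref{eqn:lower}, this proves (i). The bound on $Y(\Theta)$ for both choices of $\lambda$, again with \eqref{eqn:lower}, gives
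\begin{equation}
\label{eqn:twosided}
\log\frac m{v_Np_0}=O_p(1),\qquad\log\frac r{v_Np_0}=O_p(1).
\end{equation}

\emph{Step 4: light codewords are rarely used.}
Given $\eta>0$, choose $a\geq1$ and $c>0$ such that, for large $N$, both $\hth\in B(a\epsilon)$ and $m\geq cv_Np_0$ hold with probability at least $1-\eta/2$. Call a codeword in $B(a\epsilon)$ light if $q_j\leq\kappa v_N$. For $0<b<1$, cover $B(a\epsilon)$ by $M\leq C(a/b)^d$ balls of radius $b\epsilon$. Let $\theta'(j)$ be a centre within $b\epsilon$ of $\theta_j$. Then
\[
\sup_{j\text{ light}}q_jp_{\theta_j}\leq\kappa v_N\sum_{\text{centres }\theta'}p_{\theta'}+\sum_{j\text{ light}}q_j\bigl(p_{\theta_j}-p_{\theta'(j)}\bigr)_+.
\]
The integral of the right-hand side is at most $v_N(\kappa M+\sqrt2C_5a^db)$. Hence
\[
\Pb_0(\hj\text{ light},\ m\geq cv_Np_0)\leq(\kappa M+\sqrt2C_5a^db)/c.
\]
Choose $b$, and then $\kappa$, to make this at most $\eta/2$. With probability at least $1-\eta$, the selected codeword then lies in $B(a\epsilon)$ and satisfies
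\[
\kappa v_N<q_{\hj}\leq C_5a^dv_N.
\]
There are at most $C_5a^d/\kappa$ such codewords, which proves (iii). We have also shown that $\log(q_{\hj}/v_N)=O_p(1)$. Since $m=q_{\hj}p_{\hth}$, part (ii) follows from \eqref{eqn:twosided}. \qed

\subsection{Proof of Theorem~\ref{thm:ppca}}

Existence was shown in Appendix~\ref{app:exist:ppca}. We verify (A1)--(A3) for $J\geq J_0$.

\emph{Conditions (A1) and (A3).}
All covariance matrices in the model are bounded below, so $h$ is Lipschitz with respect to $(\bm\mu,\bm\Sigma)$. For small $t_0$,
\[
h(\theta,\theta_0)\asymp\|\bm\mu-\bm\mu_0\|+\|\bm\Sigma-\bm\Sigma_0\|\qquad\text{on }B(t_0),
\]
because the full Gaussian family is regular. A Euclidean packing argument in $(\bm\mu,\bm\Sigma)$ gives (A1).

The entries of ${\bf A}/\sigma$ are Cauchy, so $\|\bm\Sigma\|=O(\delta^{-2})$ outside a set of prior probability $\delta$. This gives the cover in (A3). Weak convergence of Gaussian laws implies convergence of their parameters. There are therefore finitely many bounded continuous functions, and a number $\delta_0>0$, such that every $\theta\notin B(t_0)$ changes the mean of one of them by more than $2\delta_0$. Let $T_N$ be the event that all their sample means are within $\delta_0$ of the true means. Hoeffding's inequality gives the rest of (A3).

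\emph{Condition (A2).}
Rotate so that ${\bf A}_0{\bf A}_0^\prime=\operatorname{diag}({\bf L},{\bf 0})$, with ${\bf L}$ positive definite of order $J_0$. Since $J<K$, $\sigma^2$ is the smallest eigenvalue of $\bm\Sigma$. Hence
\[
\|\bm\Sigma-\bm\Sigma_0\|\asymp|\sigma^2-\sigma_0^2|+\|{\bf A}{\bf A}^\prime-\operatorname{diag}({\bf L},{\bf 0})\|.
\]
Let ${\bf A}_1$ be the first $J_0$ rows of ${\bf A}$, and ${\bf A}_2$ the others. For small $t_0$, the singular values of ${\bf A}_1$ are bounded above and below on $B(t_0)$. Write the rows of ${\bf A}_2$ in orthonormal coordinates as $({\bf U},{\bf V})$, where ${\bf U}$ is the component in the row space of ${\bf A}_1$. Then
\[
\|{\bf A}{\bf A}^\prime-\operatorname{diag}({\bf L},{\bf 0})\|\asymp\|{\bf A}_1{\bf A}_1^\prime-{\bf L}\|+\|{\bf U}\|+\|{\bf V}\|^2.
\]
The map ${\bf A}_1\mapsto{\bf A}_1{\bf A}_1^\prime$ is a submersion along its compact fibre over ${\bf L}$. The first term is therefore at most $t$ on a set of volume of order $t^{J_0(J_0+1)/2}$. The matrices ${\bf U}$ and ${\bf V}$ have $(K-J_0)J_0$ and $(K-J_0)(J-J_0)$ entries, and $(\bm\mu,\sigma)$ has $K+1$ coordinates. The prior density is bounded above and below on $B(t_0)$. Thus
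\begin{equation}
\label{eqn:volume}
v(t)\asymp t^{P_{J_0}+(K-J_0)(J-J_0)/2},\qquad0<t\leq1,
\end{equation}
which gives (A2).

\emph{Conclusions.}
Theorem~\ref{thm:local} and \eqref{eqn:volume} give tightness and \eqref{eqn:ppca:length}. By Step~4 above, for each $\eta$ the scaled estimate lies in a bounded set of at most $k$ points with probability at least $1-\eta$. Along any weakly convergent subsequence, pass to a further subsequence on which these points converge. The limit law gives mass at least $1-\eta$ to a finite set. Since $\eta$ is arbitrary, it is purely atomic. This proves (i).

For $J>J_0$, \eqref{eqn:ppca:length} shows that $I_J-I_{J_0}\rightarrow\infty$ in probability. For $J<J_0$, the whole rank-$J$ model lies outside $B(t_0)$ when $t_0$ is small. Its code $m_J=e^{-I_J}$ therefore satisfies
\[
\Pb_0(T_N,\ m_J\geq N^{-a}p_0)\leq CN^ae^{-N/C}\longrightarrow0
\]
for every fixed $a$. Taking $a>P_{J_0}/2$ proves (ii).

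For the mixture prior, (A1) and (A3) hold as before. Summing \eqref{eqn:volume} over $J\geq J_0$ gives $v(t)\asymp t^{P_{J_0}}$, which proves (iii). \qed

\subsection{Proof of Proposition~\ref{prop:prop}}

Let $s_1\geq\cdots\geq s_K$ be the eigenvalues of ${\bf S}=N^{-1}\sum_n{\bf x}_n{\bf x}_n^\prime$.

\emph{The evidence.}
Let $\rho>\rho_1(\gamma)$. Since $\rho>\sqrt\gamma$, we have $s_1\rightarrow\bar s=(1+\rho)(1+\gamma/\rho)$ and $s_2\rightarrow(1+\sqrt\gamma)^2<\bar s$ in probability, and the empirical spectral distribution tends to the Marchenko--Pastur law $F_\gamma$~\cite{BS06}. That law satisfies
\[
\int\frac{F_\gamma(dt)}{\bar s-t}=\frac1{\rho+\gamma},
\qquad
\int\log(\bar s-t)F_\gamma(dt)=\log\rho+\frac1\rho-\frac{1-\gamma}\gamma\log\Bigl(1+\frac\gamma\rho\Bigr).
\]
The first identity is the formula for its Stieltjes transform. The second follows by differentiating in $\rho$ and comparing both sides as $\rho\rightarrow\infty$.

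We bound the evidence by a Laplace argument of the kind used in~\cite{OMH13}. The substitution ${\bf z}={\bf a}/(1+\|{\bf a}\|^2)^{1/2}$ gives
\[
\frac r{p_\circ}=c_K\int_{\|{\bf z}\|<1}(1-\|{\bf z}\|^2)^{(N-1)/2}e^{N{\bf z}^\prime{\bf S}{\bf z}/2}\,d{\bf z},
\qquad
c_K=\frac{\Gamma\{(K+1)/2\}}{\pi^{(K+1)/2}}.
\]
In the eigenbasis of ${\bf S}$,
\[
{\bf z}^\prime{\bf S}{\bf z}=s_1\|{\bf z}\|^2-\sum_{k\geq2}(s_1-s_k)z_k^2.
\]
Put ${\bf y}=(z_2,\ldots,z_K)$, and work on the event $s_1<2\bar s$. If $\|{\bf y}\|^2\leq1-1/s_1$, the values of $z_1$ for which $0\leq\|{\bf z}\|^2-(1-1/s_1)\leq1/N$ form a set of length at least $1/(2N)$. On this set, $(1-\|{\bf z}\|^2)^{(N-1)/2}e^{Ns_1\|{\bf z}\|^2/2}$ is at least a constant multiple of $s_1^{-N/2}e^{N(s_1-1)/2}$.

What remains is a Gaussian integral in ${\bf y}$, with variances $1/\{N(s_1-s_k)\}$. Their sum tends to $\gamma/(\rho+\gamma)<1-1/\bar s$. By Markov's inequality, the restriction on ${\bf y}$ costs only a constant factor. Stirling's formula now gives
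\begin{align*}
\frac2N\log\frac r{p_\circ}
&\geq\gamma\log\gamma-\gamma-\gamma\int\log(\bar s-t)F_\gamma(dt)+\bar s-1-\log\bar s-o_p(1)\\
&=\Psi_\gamma(\rho)-o_p(1).
\end{align*}

\emph{Transfer to strict MML.}
By convexity of the divergence,
\[
D=\KL(p_\theta\|r)\leq\frac N2\Bigl\{\rho+\int\log(1+\|{\bf a}\|^2)\,\pi(d{\bf a})\Bigr\}=O(N\log N).
\]
Also $\E_\theta|\log(p_\theta/r)|\leq D+2$. Apply \eqref{eqn:regret} with $U=[-N^2,N^2]$ and $t=3\log N$. This gives $m\geq r/N^3$ with probability tending to one. Since $\Psi_\gamma(\rho)>0$, the first claim follows.

\emph{Pure noise.}
Let $W$ be the set of codewords with $\|{\bf a}_j\|^2\leq9$, and let $Q$ be their total weight. Concentration of the largest singular value of a Gaussian matrix, and the chi-squared tail bound, give a constant $c>0$ such that, for large $N$,
\[
\Pb_{p_\circ}(s_1>5)\leq e^{-cN},\qquad
\Pb_{\theta_j}(s_1>50)\leq e^{-cN}\quad(j\in W),\qquad
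\Pb_{\theta_j}(s_1\leq5)\leq e^{-cN}\quad(j\notin W).
\]
Therefore
\[
\Pb_{p_\circ}(m>p_\circ)\leq e^{-cN}+\int_{\{s_1\leq5\}}m\leq Q+2e^{-cN}.
\]
By Lemma~\ref{lem:insert},
\[
Q=\Pb_r(\hj\in W)\leq\Pb_r(s_1\leq50)+\Pb_r(r>e^{cN/2}m)+e^{-cN/2}.
\]
The first term tends to zero because $\|{\bf a}\|\rightarrow\infty$ in prior probability. For the second, \eqref{eqn:mi} gives $\mathcal I(\pi)=O(NK)$. Averaging \eqref{eqn:redundancy} over the prior gives
\[
\cE\leq\log\{2+\mathcal I(\pi)\}+4=O(\log N).
\]
Since $\E_r\log_+(r/m)\leq\cE+1$, Markov's inequality shows that the second term also tends to zero. Hence $Q\rightarrow0$. \qed

\begin{thebibliography}{99}

\bibitem{WB75}
C.~S. Wallace and D.~M. Boulton, ``An invariant Bayes method for point estimation,'' \emph{Classification Society Bulletin}, vol.~3, no.~3, pp.~11--34, 1975.

\bibitem{Wallace05}
C.~S. Wallace, \emph{Statistical and Inductive Inference by Minimum Message Length}. Springer, 2005.

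\bibitem{FW02}
G.~E. Farr and C.~S. Wallace, ``The complexity of strict minimum message length inference,'' \emph{Computer Journal}, vol.~45, pp.~285--292, 2002.

\bibitem{TB99}
M.~E. Tipping and C.~M. Bishop, ``Probabilistic principal component analysis,'' \emph{J. Roy. Statist. Soc. B}, vol.~61, pp.~611--622, 1999.

\bibitem{MS22}
E.~Makalic and D.~F. Schmidt, ``MML probabilistic principal component analysis,'' arXiv:2209.14559.

\bibitem{WF87}
C.~S. Wallace and P.~R. Freeman, ``Estimation and inference by compact coding,'' \emph{J. Roy. Statist. Soc. B}, vol.~49, pp.~240--252, 1987.

\bibitem{Wallace96}
C.~S. Wallace, ``False oracles and SMML estimators,'' in \emph{Proc. Int. Conf. Information, Statistics and Induction in Science}. World Scientific, 1996, pp.~304--316.

\bibitem{MS26}
E.~Makalic and D.~F. Schmidt, ``Information geometry and asymptotic theory for SMML estimators,'' arXiv:2604.05241.

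\bibitem{Brand}
M.~Brand, ``MML is not consistent for Neyman--Scott,'' arXiv:1610.04336.

\bibitem{BH19}
M.~Brand and T.~Hendrey, ``A taxonomy of estimator consistency on discrete estimation problems,'' arXiv:1909.05582.

\bibitem{BC91}
A.~R. Barron and T.~M. Cover, ``Minimum complexity density estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, pp.~1034--1054, 1991.

\bibitem{Zhang06}
T.~Zhang, ``From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation,'' \emph{Ann. Statist.}, vol.~34, pp.~2180--2210, 2006.

\bibitem{LEG18}
C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, pp.~6967--6978, 2018.

\bibitem{BellCover88}
R.~Bell and T.~M. Cover, ``Game-theoretic optimal portfolios,'' \emph{Management Science}, vol.~34, pp.~724--733, 1988.

\bibitem{GLP08}
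S.~Graf, H.~Luschgy and G.~Pag\`es, ``Distortion mismatch in the quantization of probability measures,'' \emph{ESAIM Probab. Stat.}, vol.~12, pp.~127--153, 2008.

\bibitem{GV17}
S.~Ghosal and A.~W. van~der Vaart, \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.

\bibitem{Schwartz65}
L.~Schwartz, ``On Bayes procedures,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~4, pp.~10--26, 1965.

\bibitem{GGV00}
S.~Ghosal, J.~K. Ghosh and A.~W. van~der Vaart, ``Convergence rates of posterior distributions,'' \emph{Ann. Statist.}, vol.~28, pp.~500--531, 2000.

\bibitem{YB99}
Y.~Yang and A.~R. Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol.~27, pp.~1564--1599, 1999.

\bibitem{BSW99}
A.~R. Barron, M.~J. Schervish and L.~Wasserman, ``The consistency of posterior distributions in nonparametric problems,'' \emph{Ann. Statist.}, vol.~27, pp.~536--561, 1999.

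\bibitem{Watanabe09}
S.~Watanabe, \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\bibitem{DMW26}
M.~Drton, A.~McCormack and D.~Windisch, ``Asymptotics for model selection in probabilistic principal component analysis,'' arXiv:2608.23513.

\bibitem{GN00}
A.~K. Gupta and D.~K. Nagar, \emph{Matrix Variate Distributions}. Chapman \& Hall/CRC, 2000.

\bibitem{Haussler97}
D.~Haussler, ``A general minimax result for relative entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, pp.~1276--1280, 1997.

\bibitem{BS06}
J.~Baik and J.~W. Silverstein, ``Eigenvalues of large sample covariance matrices of spiked population models,'' \emph{J. Multivariate Anal.}, vol.~97, pp.~1382--1408, 2006.

\bibitem{OMH13}
A.~Onatski, M.~J. Moreira and M.~Hallin, ``Asymptotic power of sphericity tests for high-dimensional data,'' \emph{Ann. Statist.}, vol.~41, pp.~1204--1231, 2013.

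\end{thebibliography}

\end{document}
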